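# Sharp Moment Conditions for the Information-Theoretic Asymptotics of Misspecified Bayes Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the true density lies outside a $d$-dimensional parametric family, Clarke and Barron bounded its relative entropy to the Bayes mixture by $nD^*+(d/2)\log n+c+o(1)$, where $D^*$ is the distance to the best member. We determine how much integrability of the score $s_\theta$ guarantees the matching lower bound. We add to their hypotheses a bounded convex parameter set, a bounded prior density, a well-separated best parameter, and a log density that is Lipschitz in mean square. With $q=\max(d,2)$, their bound is then attained if $E[|s_\theta|^q;|s_\theta|>y]$ is uniformly $o(1/\log y)$ when $d\ne2$, or $o(1/\log^2y)$ when $d=2$. In every dimension this is false with $O$ in place of $o$. For $d\ge3$, the critical number of moments for the expansion in probability is also $d$. With all moments of lower order, the mixture can beat the best member by any prescribed $o(n)$, even for normal data and a location family.

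## I. Introduction

A Bayes mixture is often used to code or predict data whose distribution is not in the model. Its natural competitor is then the member of the model closest to the truth, and the mixture is expected to lose $(d/2)\log n$ to that competitor. We examine when this is correct.

Let $X_1,X_2,\dots$ be independent with distribution $P$ and density $p$. Let $\{p_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$, be a family of densities with prior density $w$, and let $M_n$ have density $m(x^n)=\int p_\theta(x^n)w(\theta)\,d\theta$. Suppose that $D(p\|p_\theta)$ has a finite minimum $D^*$ at $\theta_o$, with positive definite Hessian $J$, and that $w$ is continuous and positive there. Clarke and Barron [7, Theorem 2.3] showed that mean-square differentiability of $\log p_\theta(X)$ at $\theta_o$ implies

$$D(P^n\|M_n)\le nD^*+\frac d2\log\frac n{2\pi}+\log\frac{\sqrt{\det J}}{w(\theta_o)}-\frac12\operatorname{tr}(IJ^{-1})+o(1),\tag{1.1}$$

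where $I$ is the covariance of the score at $\theta_o$. Their matching lower bound is stated for $p$ in the family and uses a square-integrable envelope for the second derivatives.

We show that mean-square differentiability, even at every parameter, does not give equality in (1.1) in any dimension. The sharp additional requirement, uniform in $\theta$, is the following.

| Dimension | Tail of the score |
|---|---|
| $d=1$ | $E[\lvert s_\theta\rvert^2;\lvert s_\theta\rvert>y]=o(1/\log y)$ |
| $d=2$ | $E[\lvert s_\theta\rvert^2;\lvert s_\theta\rvert>y]=o(1/\log^2y)$ |
| $d\ge3$ | $E[\lvert s_\theta\rvert^d;\lvert s_\theta\rvert>y]=o(1/\log y)$ |

Here sharp means that the requirement suffices under Conditions A and B below, and that the same requirement with $O$ does not. It is not necessary for each individual family.

A rough calculation motivates the last line. One observation can raise the log likelihood by $H$ on a parameter set of volume $e^{-H/2}$ through a truncated logarithmic pole. The $d$th power of the gradient of such a pole has integral of order $H$. The pole outweighs the rest of the sample once $H$ is a large multiple of $n$. If such observations have probability $\pi$, the mixture gains about $n\pi H$ in expectation. They add about $\pi H$ to the $d$th moment, through scores of size $y$ with $\log y$ of order $n$. Thus the gain is the tail moment times $\log y$. For $d\le2$, gains can also be collected at about $\log n$ different distances from $\theta_o$, and this determines the first two lines.

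The study of misspecified posteriors goes back to Berk [2], and Bunke and Milhaud [6] obtained asymptotic normality of the Bayes estimators. Kleijn and van der Vaart [12] proved a Bernstein–von Mises theorem using a Lipschitz envelope for the log density, with an exponential moment to obtain the rate. Koers, Szabó, and van der Vaart [13] give a version that avoids this exponential moment. Other Laplace and normal approximations are due to Miller [14], Bhattacharya and Pati [3], and, under log-concavity, Brunel [5]. Watanabe [18] treats analytic models. Controlling a likelihood process by more than $d$ moments of its increments is classical (see Ibragimov and Has'minskii [11]).

These works give sufficient conditions. To our knowledge, neither the critical case nor the impossibility of going below it has been established. In contrast, when $p$ is in the family, Le Cam's theorem gives posterior normality from quadratic-mean differentiability and consistent tests in every dimension [17, Theorem 10.1].

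Grünwald and van Ommen [10] have emphasized that a misspecified mixture can compress better than every member of the model. Rapidly oscillating densities were used to mislead a nonparametric posterior by Barron, Schervish, and Wasserman [1]. Our analytic tools are Trudinger's inequality [16], a splitting argument of the kind used by Brézis and Wainger [4], and Moser's truncated logarithms [15].

Section II states the results and Section III gives two applications. The lower bound is proved in Section IV. The examples occupy Sections V and VI.

## II. Statement of Results

Throughout, $\Theta$ is bounded, open, and convex, $p_\theta(x)$ is jointly measurable, and expectations are under $P$. Put

$$\ell_\theta=\log\frac{p_\theta}{p_{\theta_o}},\qquad K(\theta)=-E\ell_\theta=D(p\|p_\theta)-D^*.$$

*Condition A:* The function $K$ is twice continuously differentiable near $\theta_o$, has positive definite Hessian $J$ at $\theta_o$, and has positive infimum outside every neighborhood of $\theta_o$. The prior density is bounded, and is continuous and positive at $\theta_o$.

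*Condition B:* The map $\theta\mapsto\ell_\theta$ from $\Theta$ into $L^2(P)$ is Lipschitz, and is differentiable at $\theta_o$.

By Rademacher's theorem for maps into a Hilbert space, the derivative $s_\theta$ exists for almost every $\theta$, and $E|s_\theta|^2$ is bounded. Let $q=\max(d,2)$. Let $\beta=2$ if $d=2$, and $\beta=1$ otherwise. Given a nonnegative $F\in L^2(P)$, define

$$\kappa(y)=\operatorname*{ess\,sup}_{\theta\in\Theta}E\big[|s_\theta|^q;\ |s_\theta|>\max(y,F)\big].$$

*Condition C:* For some such $F$, $\kappa(y)=o((\log y)^{-\beta})$ as $y\to\infty$.

The choice $F=0$ gives the table above. If the scores have a square-integrable envelope $F$, then $\kappa=0$. Condition C therefore also covers the usual envelope assumption, which Condition 1 of [7] supplies near $\theta_o$.

Write $S_n=n^{-1/2}\sum_is_{\theta_o}(X_i)$ and $Z_n=m(X^n)/p_{\theta_o}(X^n)$, and define the remainder

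$$R_n=-\log Z_n-\frac d2\log\frac n{2\pi}-\log\frac{\sqrt{\det J}}{w(\theta_o)}+\frac12S_n^TJ^{-1}S_n.\tag{2.1}$$

Equality in (1.1) means that $ER_n\to0$. Conditions A and B imply the hypotheses of [7, Theorem 2.3], whose conclusion (2.11) is

$$ER_n^+\to0.\tag{2.2}$$

Our main result supplies the other half.

*Theorem 2.1:* Under Conditions A, B, and C, $E|R_n|\to0$. In particular, (1.1) holds with equality.

The theorem applies even when the likelihood is unbounded. Let $d\ge3$, let $p=\phi$ be the standard normal density, and let $0\in\Theta$. Take the location family generated by a multiple of $\phi e^\psi$, where $\psi(x)=\log\log(e+1/|x|)$. Since $\phi$ and $\psi$ are radially decreasing, $\phi*\psi$ is largest at zero, so the smooth function $K$ satisfies $K(\theta)\ge|\theta|^2/2$. The bound $|\nabla\psi(x)|\le1/(|x|\log(e+1/|x|))$ gives Condition B and $\kappa(y)=O((\log y)^{1-d})$. Thus the expansion holds, although the likelihood has a pole at every observation that falls in $\Theta$.

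Call a family *regular* if it satisfies Conditions 1–3 of [7] whenever one of its own members is true. In Theorems 2.2 and 2.3(b), $\Theta$ is the unit ball, the prior is uniform, and $\theta_o=0$.

*Theorem 2.2:* Let $d\ge1$ and $\lambda,\epsilon>0$. There are a regular family and a true density satisfying Conditions A and B, with $D^*<\epsilon$ and $I=J$, such that

$$\sup_\theta E[|s_\theta|^q;|s_\theta|>y]=O((\log y)^{-\beta})\qquad\text{and}\qquad\liminf_{n\to\infty}ER_n\le-\lambda.$$

Moreover, $\ell_\theta$ is continuously differentiable in mean square throughout $\Theta$.

For $d\ge3$, convergence in probability does not need the logarithm, but still needs $d$ moments.

*Theorem 2.3:* Let $d\ge3$.

(a) Suppose that Conditions A and B hold and that $\kappa(y)\to0$ for some $F\in L^2(P)$. Then $R_n\to0$ in probability. The total variation distance between the posterior law of $\sqrt n(\theta-\theta_o)$ and $N(J^{-1}S_n,J^{-1})$ also tends to zero in probability.

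(b) Let $\Phi\ge0$ be nondecreasing with $\Phi(y)=o(y^d)$, let $\epsilon>0$, and let $0<\delta_n\to0$. There are a regular family and a true density satisfying Conditions A and B, with $D^*<\epsilon$ and $\sup_\theta E\Phi(|s_\theta|)<\infty$, such that the following holds along a subsequence. The probability that $\log Z_n\ge n\delta_n$ tends to one, and the posterior mass of $\{|\theta|\le\delta_n\}$ tends to zero in probability.

These examples use rare observations at which $p/p_{\theta_o}$ is very large. The last theorem shows that bounding this ratio does not restore the expansion.

*Theorem 2.4:* Let $d\ge3$, $0<\epsilon<1$, and $0\le\gamma_n=o(n)$. There is a density $f\ge(1-\epsilon)\phi$ on $\mathbb R^d$ with the following property. Take $p=\phi$, $p_\theta(x)=f(x-\theta)$, any $\Theta$ containing $0$, and any bounded prior density that is continuous and positive at $0$. Then Conditions A and B hold with $\theta_o=0$, and $\sup_\theta E|s_\theta|^{q'}<\infty$ for every $0<q'<d$. Nevertheless, $P^n\{\log Z_n\ge\gamma_n\}\to1$, and

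$$D(P^n\|M_n)\le nD^*-\gamma_n\quad\text{for all large }n.\tag{2.3}$$

This location family is not claimed to be regular. The order $o(n)$ in (2.3) cannot be increased, as we note in Section VI.

The positive results extend to other parameter sets by localization. If $R_n^N$ is the remainder for the prior conditioned on a ball $N$ about $\theta_o$, then $R_n=R_n^N+\log W(N|X^n)$, where $W(\cdot|X^n)$ is the posterior. It therefore suffices to check the conditions on $N$ and to know that $\log W(N|X^n)\to0$ in the corresponding sense.

## III. Applications

### A. Prediction and Source Coding

Let $\hat p_k$ be the predictive density after $k$ observations. By the chain rule, $D(P^n\|M_n)=\sum_{k<n}ED(p\|\hat p_k)$. This is also the redundancy of the idealized Bayes code.

*Proposition 3.A:* Under Conditions A, B, and C, the Bayes code exceeds the code for $p_{\theta_o}$ in expected length by $(d/2)\log n+O(1)$, and $ED(p\|\hat p_n)\to D^*$. In Theorem 2.4, the Bayes code is eventually shorter by at least $\gamma_n$.

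*Proof:* The difference in expected lengths is $D(P^n\|M_n)-nD^*$. For the risk, subtract the expansions at $n$ and $n+1$. □

### B. Hypothesis Testing

The statistic $Z_n$ is the Bayes factor for the whole family against its best member.

*Proposition 3.B:* Under Theorem 2.1 or 2.3(a), the test that rejects $\theta=\theta_o$ when $Z_n>1$ rejects with probability tending to zero. In Theorem 2.4, it rejects with probability tending to one.

*Proof:* In the first case, (2.1) gives $\log Z_n=-(d/2)\log n+O_P(1)$. In the second, (6.2) below gives $\log Z_n\to\infty$ in probability. □

## IV. Proof of the Main Theorem

We prove Theorems 2.1 and 2.3(a) together. After an affine change of parameter, $\theta_o=0$ and $\Theta$ lies in the unit ball. Condition A gives $K(\theta)\ge\alpha|\theta|^2$ on $\Theta$ for some $\alpha>0$. The letters $c,C$ denote positive constants that may change from line to line. Put

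$$u(\theta)=\sum_{i=1}^n\big(\ell_\theta(X_i)+K(\theta)\big),\qquad Q_n=\int_{\sqrt n\,\Theta}e^{2u(t/\sqrt n)-\alpha|t|^2}\,dt.$$

The main task is to bound $Q_n$.

Choose $s_\theta(x)$ jointly measurable. For a smooth compactly supported $\varphi$, difference quotients and dominated convergence give $\int\ell_\theta\nabla\varphi\,d\theta=-\int s_\theta\varphi\,d\theta$ in $L^2(P)$. Applying this to a countable $C^1$-dense set of test functions shows that, almost surely, $u\in W^{1,2}(\Theta)$ with weak gradient

$$\nabla u(\theta)=\sum_i\big(s_\theta(X_i)-Es_\theta\big).$$

The first lemma bounds an exponential integral by the tails of a gradient.

*Lemma 4.1:* Let $\Omega$ be an open convex subset of the unit ball with volume $|\Omega|\ge c_0$. Let $U\in W^{1,1}(\Omega)$ have mean $\bar U$ and satisfy $|\nabla U|\le V_0+g$, where $V_0\ge0$ is constant and $g\ge0$. For $\tau>0$ and an integer $k\ge0$, put

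$$y_j=\tau e^{2^j},\qquad N_j=\|g1_{\{g>y_j\}}\|_{L^q(\Omega)}.$$

If $d=1$, let $V_2=N_0$ and $V_3=0$. If $d\ge2$, let

$$V_2=\sum_{0\le j<k}2^{j(1-1/d)}N_j,\qquad V_3=N_k^d.$$

Then, with $C_1$ depending only on $d$ and $c_0$,

$$\log\frac1{|\Omega|}\int_\Omega e^U\le\bar U+C_1(1+\tau+V_0+V_2+V_3).$$

*Proof:* For $d=1$, use $|U-\bar U|\le\int|U'|$ and the Cauchy–Schwarz inequality.

For $d\ge2$, write $\mathcal Ph(x)=\int_\Omega|x-z|^{1-d}h(z)\,dz$. We use two inequalities from [9, Lemmas 7.16 and 7.13]. The first is $|U-\bar U|\le C\,\mathcal P|\nabla U|$ almost everywhere. The second states that, for nonzero $h\ge0$ in $L^d(\Omega)$,

$$\int_\Omega\exp\Big\{\Big(\frac{\mathcal Ph}{c_1\|h\|_d}\Big)^{d/(d-1)}\Big\}\le c_2|\Omega|,\tag{4.1}$$

where $c_1,c_2$ depend only on $d$.

The constant $V_0$ and the part of $g$ where $g\le y_0$ have potential at most $C(V_0+\tau)$. For $g_j=g1_{\{y_j<g\le y_{j+1}\}}$, split the potential at $|x-z|=\rho=\exp(-2^{j+2})$. Using $g_j\le y_{j+1}$ inside and Hölder's inequality outside gives

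$$\mathcal Pg_j\le Cy_{j+1}\rho+CN_j\big(\log(2/\rho)\big)^{1-1/d}\le C\tau e^{-2^{j+1}}+C2^{j(1-1/d)}N_j.$$

The sum over $j<k$ is at most $C(\tau+V_2)$. For the remaining part $h=g1_{\{g>y_k\}}$, we may assume $0<N_k<\infty$. Young's inequality gives

$$C\,\mathcal Ph\le\Big(\frac{\mathcal Ph}{c_1N_k}\Big)^{d/(d-1)}+(Cc_1N_k)^d,$$

and (4.1) completes the proof. □

We apply the lemma at each dyadic scale. For $L\in\{1,2,4,\dots\}$ with $L\le2\sqrt n$, set

$$r=L/\sqrt n,\qquad\Theta_r=\Theta\cap\{|\theta|<r\},\qquad\tau=\delta L^2,\qquad\delta=\frac{\alpha}{8(1+3C_1)}.$$

The volumes of the sets $r^{-1}\Theta_r$ are bounded below, so $C_1$ does not depend on $n$ or $L$.

We first remove the large scores that the envelope controls. Let $C_0=4(q+1)\sqrt d$ and $b=\tau/(C_0r)=\delta L\sqrt n/C_0$. Let $s_\theta^*$ equal $0$ where $b<|s_\theta|\le F$, and $s_\theta$ elsewhere. Then $2r|\nabla u(\theta)|\le V_0+g(\theta)$, where

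$$g(\theta)=2r\Big|\sum_i\big(s_\theta^*(X_i)-Es_\theta^*\big)\Big|,\qquad V_0=2r\sum_i\big(F(X_i)1_{\{F(X_i)>b\}}+E[F;F>b]\big).$$

We have $EV_0=CbE[F;F>b]$. Since $b$ doubles with $L$,

$$\sum_LEV_0\le CE[F^2;F>c\sqrt n]\to0.\tag{4.2}$$

*Lemma 4.2:* For all large $n$, all $L$ as above, all $z\ge1$, and almost every $\theta$,

$$E[g(\theta)^q;g(\theta)>\tau z]\le CL^2r^{q-2}\kappa(cz\sqrt n)+C(Lz)^{-2}.\tag{4.3}$$

*Proof:* For independent identically distributed centered real variables with $nEY_1^2\le v$, the Fuk–Nagaev inequality [8] gives

$$P\Big\{\Big|\sum_iY_i\Big|\ge y\Big\}\le nP\{|Y_1|\ge y/\nu\}+2(e\nu v/y^2)^\nu,\qquad\nu\ge1.$$

Apply it to each coordinate of $2r(s_\theta^*-Es_\theta^*)$, with $\nu=q+1$ and $v=CL^2$. The means $Es_\theta^*$ are bounded, whereas $b\ge c\sqrt n$. Hence, for large $n$ and $y\ge\tau$,

$$P\{g(\theta)>y\}\le dn\,P\{|s_\theta^*|>y/(C_0r)\}+C(L/y)^{2q+2}.$$

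Since $y/(C_0r)\ge b$, the event on the right implies $|s_\theta|>\max(y/(C_0r),F)$. Now use

$$E[g^q;g>a]=a^qP\{g>a\}+\int_a^\infty qy^{q-1}P\{g>y\}\,dy$$

with $a=\tau z$. This gives the bound $Cnr^q\kappa(bz)+CL^{2q+2}(\tau z)^{-q-2}$. As $nr^q=L^2r^{q-2}$, (4.3) follows. □

*Proof of Theorems 2.1 and 2.3(a):* For almost every $\theta$, almost every point of the segment from $0$ to $\theta$ is a point of differentiability at which (4.3) holds with $z=1$. Along such a segment, $u(\theta)=\int_0^1\theta^T\nabla u(a\theta)\,da$ in $L^2(P^n)$. The mean of $2u$ over $\Theta_r$ is therefore at most $V_0+\tau+V_1$, where

$$V_1=\frac1{|\Theta_r|}\int_{\Theta_r}\int_0^1(g(a\theta)-\tau)^+\,da\,d\theta.$$

Using $(x-\tau)^+\le\tau^{1-q}x^q1_{\{x>\tau\}}$ and (4.3), we obtain

$$EV_1\le Cr^{q-2}\kappa(c\sqrt n)+CL^{-2}.\tag{4.4}$$

Apply Lemma 4.1 to $U(x)=2u(rx)$ on $r^{-1}\Theta_r$, with gradient bound $V_0+g(rx)$. By the choice of $\delta$,

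$$\log\frac1{|\Theta_r|}\int_{\Theta_r}e^{2u}\le C+\frac{\alpha L^2}8+C\xi_L,\qquad\xi_L=V_0+V_1+(V_2-\tau)^++(V_3-\tau)^+.$$

Fix a power of two $L_0$. Divide the integral $Q_n$ into the ball $|t|<L_0$ and the shells $L/2\le|t|<L$ with $L>L_0$. On each shell $\alpha|t|^2\ge\alpha L^2/4$, and $\sum_LL^de^{-\alpha L^2/8}$ is finite. Thus

$$\log Q_n\le C(L_0)+C\sum_{L\ge L_0}\xi_L,\tag{4.5}$$

where the second constant does not depend on $L_0$. Also, by (4.3) and Fubini's theorem,

$$EN_j^q\le CL^2r^{q-2}\kappa\big(ce^{2^j}\sqrt n\big)+CL^{-2}e^{-2^{j+1}}.\tag{4.6}$$

Assume Condition C. There are numbers $\epsilon_n\to0$ such that, for large $n$,

$$\kappa(cz\sqrt n)\le\epsilon_n(\log n+\log z)^{-\beta}\quad\text{for all }z\ge1.$$

We bound $V_2$ and $V_3$ in three cases.

*Case $d=1$.* By (4.6),

$$E(V_2-\tau)^+\le EN_0^2/\tau\le C\epsilon_n/\log n+CL^{-2}.$$

*Case $d=2$.* Take $2^k\ge n$. Minkowski's inequality and (4.6) give

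$$(EV_2^2)^{1/2}\le CL\sqrt{\epsilon_n}\sum_{j\ge0}\frac{2^{j/2}}{\log n+2^j}+C\le CL\sqrt{\frac{\epsilon_n}{\log n}}+C.$$

Hence $E(V_2-\tau)^+\le C\epsilon_n/\log n+CL^{-2}$. Since $L^2\le4n$, also $EV_3\le C\epsilon_n/n+CL^{-2}$.

*Case $d\ge3$.* Take $2^k=L^2$. Then

$$(EV_2^d)^{1/d}\le C(L^2r^{d-2}\epsilon_n)^{1/d}\sum_{j<k}2^{j(1-2/d)}+C,$$

so $EV_2^d\le CL^{2d-2}r^{d-2}\epsilon_n+C$. Dividing by $\tau^{d-1}$ gives $E(V_2-\tau)^+\le Cr^{d-2}\epsilon_n+CL^{-2}$. By (4.6), $EV_3$ obeys the same bound.

There are $O(\log n)$ scales, and $\sum_Lr^{d-2}\le C$ when $d\ge3$. Together with (4.2) and (4.4), each case yields

$$\limsup_{n\to\infty}\sum_{L\ge L_0}E\xi_L\le CL_0^{-2}.\tag{4.7}$$

In particular, $Q_n$ is bounded in probability.

Under the hypotheses of Theorem 2.3(a), take $k=0$ instead, so that $V_2=0$. The terms $V_0$ and $V_1$ are handled as before, and (4.6) gives

$$\sum_{L\ge L_0}P\{V_3>\tau\}\le C\kappa(c\sqrt n)+CL_0^{-2}.$$

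By (4.5), $Q_n$ is again bounded in probability.

It remains to identify the limit. Define

$$G_n(t)=\frac{w(t/\sqrt n)}{w(0)}\exp\sum_i\ell_{t/\sqrt n}(X_i),\qquad G_n^0(t)=\exp\big(t^TS_n-\tfrac12t^TJt\big),$$

with $G_n=0$ outside $\sqrt n\,\Theta$. Evaluating the normal integral shows that

$$R_n=\log\int G_n^0-\log\int G_n,\qquad\int G_n^0\ge c.\tag{4.8}$$

Note that $Es_0=-\nabla K(0)=0$. For fixed $t$, the difference of the two exponents has mean tending to zero by Condition A, and variance tending to zero by differentiability at $0$. Hence $G_n(t)-G_n^0(t)\to0$ in probability.

Let $\mu(dt)=e^{-\alpha|t|^2}dt$ and $\Delta_n=|G_n-G_n^0|e^{\alpha|t|^2}$. By Fubini's theorem, $\mu\{\Delta_n>\epsilon\}\to0$ in probability for each $\epsilon>0$. Both $nK(t/\sqrt n)$ and $t^TJt/2$ are at least $\alpha|t|^2$, so

$$\int\Delta_n^2\,d\mu\le CQ_n+2\int e^{2t^TS_n-\alpha|t|^2}dt=O_P(1).$$

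The Cauchy–Schwarz inequality gives

$$\int|G_n-G_n^0|\,dt\le\epsilon\mu(\mathbb R^d)+\Big(\mu\{\Delta_n>\epsilon\}\int\Delta_n^2\,d\mu\Big)^{1/2}.$$

Thus the left side tends to zero in probability, and so does $R_n$, by (4.8). Normalizing $G_n$ and $G_n^0$ gives the assertion about the posterior. This proves Theorem 2.3(a).

Finally, $\int G_n\le CQ_n^{1/2}$. Under Condition C, (4.5) and (4.8) therefore give

$$ER_n^-\le E\min\{R_n^-,C'(L_0)\}+C\sum_{L\ge L_0}E\xi_L.$$

Let $n\to\infty$ and then $L_0\to\infty$, using (4.7). With (2.2), this proves Theorem 2.1. □

## V. Sharpness of the Tail Conditions

Both examples attach a rare mark to a normal observation. We first describe the common construction.

Fix a smooth density $\nu$ supported in the unit ball, and a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $n_1<n_2<\cdots$ increase rapidly. A *type* is a pair $a=(n,r)$, with $n=n_l$ for some $l$ and $0<r\le1/16$. The finitely many types used with $n=n_l$ form *block* $l$. Each type has a probability $\pi_a$ and parameters

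$$H=(4d+40)nr^2,\qquad1\le T\le nr^2,\qquad\text{with }\log(1/r)\le nr^2.\tag{5.1}$$

We suppress the subscript $a$ on $n,r,H,T$, and assume that $\pi=\sum_a\pi_a<1$. With $e_1$ the first coordinate vector, define

$$\nu_a(v)=r^{-d}\nu(v/r-4e_1),\qquad h_a(x)=H\sigma\Big(\frac1T\log\frac r{|x|}\Big).$$

The function $h_a$ is smooth, equals $H$ for $|x|\le re^{-T}$, and vanishes for $|x|\ge r$. In between,

$$|\nabla h_a(x)|\le\frac{CH}{T|x|}.\tag{5.2}$$

If $\nu_a(v)>0$, then $h_a(\theta-v)$ vanishes unless $2r<|\theta|<6r$.

An observation is $X=(Y,\Xi)$, with independent components. Under $P$, $Y$ is standard normal. The mark $\Xi$ equals $0$ with probability $1-\pi$, and equals $(a,v)$ with density $\pi_a\nu_a(v)$.

Under $P_\theta$, $Y$ is normal with mean $\theta$ and identity covariance. The mark equals $0$ with probability $1-\pi$, and equals $(a,v)$ with density

$$\pi_a\nu_a(v)\exp\{h_a(\theta-v)-2H\}.$$

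The remaining mass, which is at least $\pi/2$, is placed on one extra point. Thus

$$\ell_\theta(X)=\theta^TY-\tfrac12|\theta|^2+h_a(\theta-v),\qquad D(p\|p_0)=2\sum_a\pi_aH,\tag{5.3}$$

where the term $h_a(\theta-v)$ is present only when $\Xi=(a,v)$.

*Lemma 5.1:* The family is regular. Suppose that $\sum_a\pi_aH<\infty$, that $\sum_a\pi_aH/(Tr^2)$ is sufficiently small, and that

$$\sum_l\sup_\theta E\big[|\nabla h_a(\theta-v)|^2;\ a\text{ in block }l\big]<\infty.\tag{5.4}$$

Then Conditions A and B hold, $\ell_\theta$ is continuously differentiable in mean square, and $I=J$ is the identity.

*Proof:* By (5.1), the first and second derivatives of $h_a$ are bounded by $CHe^{2T}r^{-2}\le Ce^{H/2}$. Type $a$ has $P_\theta$-probability at most $\pi_ae^{-H}$. Consequently the mass of the extra point has bounded continuous derivatives up to order two. The first two derivatives of $\log p_\theta$ then have an envelope that is square integrable under every member. This gives Condition 1 of [7].

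The normal component makes the Hessian of the divergence positive definite, which gives their Condition 2. It also makes weak convergence of members equivalent to convergence of parameters. Their Condition 3 then follows from [7, Theorem 2.2].

Under $P$,

$$K(\theta)=\tfrac12|\theta|^2-\sum_a\pi_a(h_a*\nu_a)(\theta).$$

Since $\sigma(x)\le Cx^+$, we have $\int h_a\le Cr^dH/T$. The derivatives of $h_a*\nu_a$ up to order two are therefore bounded by $CH/(Tr^2)$. So the series converges in $C^2$, and its Hessian has norm at most $1/2$. Every term vanishes near zero. Hence $K(\theta)\ge|\theta|^2/4$ and $J$ is the identity. The same is true if any types are omitted.

Each block contributes to (5.3) a continuously differentiable map into $L^2(P)$, and different blocks live on disjoint events. By (5.4), the series of derivatives converges uniformly. This gives Condition B, with $s_0=Y$. □

*Lemma 5.2:* If a sample of size $n$ contains a mark $(a,v)$ with $a=(n,r)$, then

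$$\log Z_n\ge\frac H2+2nr^2+v^T\sum_iY_i.$$

*Proof:* Restrict the mixture to the ball $|\theta-v|\le re^{-T}$, which has prior mass $(re^{-T})^d$. There this mark contributes $H$ to the log likelihood ratio, other marks contribute nonnegative amounts, and $|\theta|\le6r$. By Jensen's inequality,

$$\log Z_n\ge H-d\big(T+\log(1/r)\big)-18nr^2+v^T\sum_iY_i.$$

Now use (5.1). □

*Proof of Theorem 2.2:* Take $n_1$ large and $n_{l+1}\ge n_l^2$. Choose the block with sample size $n$ as follows.

- If $d\le2$, let $r$ run through the powers of $1/4$ in $[n^{-1/4},1/16]$. Take $T=1$ for $d=1$, and $T=\log n$ for $d=2$.
- If $d\ge3$, use only $r=1/16$, and take $T=nr^2$.

Let $N$ be the number of types in the block, so that $N$ is of order $\log n$ when $d\le2$. Set

$$\pi_a=\frac{2\lambda}{NnH}.$$

The block contributes $2\lambda/n$ to $\sum\pi_aH$, and $O(n^{-1/2})$ to $\sum\pi_aH/(Tr^2)$. Both sums are as small as we wish when $n_1$ is large.

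Integrating (5.2) against $\nu_a\le Cr^{-d}$ gives, in each case,

$$E\big[|\nabla h_a(\theta-v)|^q;\ \text{type }a\big]\le C\pi_a(H/r)^qT^{1-q}.$$

The right side is at most $C/\log n$ for $d=1$, $C/\log^2n$ for $d=2$, and $C/n$ for $d\ge3$. The shells $2r<|\theta|<6r$ within one block are disjoint, so these bounds hold for the whole block.

Put $z_l=n_l^3$ for $d\le2$ and $z_l=e^{n_l}$ for $d\ge3$. In block $l$, the gradient is bounded by $z_l$, and its $q$th moment is at most $C(\log z_l)^{-\beta}$. Since $\log z_l$ at least doubles with $l$, (5.4) holds, and

$$E\big[|\nabla h_a(\theta-v)|^q;\ |\nabla h_a(\theta-v)|>y\big]\le C\sum_{l:z_l>y}(\log z_l)^{-\beta}\le C(\log y)^{-\beta}.$$

Adding the normal score $Y-\theta$ preserves this order. By Lemma 5.1, only the assertion about $ER_n$ remains.

Let $n=n_l$. For $a$ in block $l$, let $\mathcal E_a$ be the event that exactly one observation has a mark in this block, and that its type is $a$. These events are disjoint and independent of the $Y_i$. The block has probability $o(1/n)$, so $P^n(\mathcal E_a)=(1-o(1))n\pi_a$ uniformly in $a$.

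For large $n$, (2.1) gives $R_n\le-\log Z_n+|S_n|^2/2$. By Lemma 5.2,

$$E[R_n\mid\mathcal E_a]\le-H/2-2nr^2+d/2\le-H/2.$$

Using (2.2), we conclude that along $n=n_l$,

$$ER_n\le ER_n^+-(1-o(1))\sum_{a\text{ in block }l}\frac{n\pi_aH}2=-\lambda+o(1).\qquad\square$$

Replacing $\lambda$ by $l$ in block $l$ preserves the hypotheses of Lemma 5.1. Thus Conditions A and B alone permit $\liminf ER_n=-\infty$ in every dimension.

*Proof of Theorem 2.3(b):* We may assume that $\Phi(y)\ge y^2$. Let block $l$ have a single type, with

$$n=n_l,\qquad r=4^{-l-l_0},\qquad T=nr^2,\qquad\pi_a=l/n.$$

Then $\sum\pi_aH=(4d+40)\sum_ll\,4^{-2(l+l_0)}$, which is less than $\epsilon/2$ for large $l_0$.

Fix $l$ and let $n\to\infty$. Then $\pi_aH/(Tr^2)\to0$. By (5.2) and $\Phi(y)=o(y^d)$,

$$\sup_\theta E\big[\Phi(2|\nabla h_a(\theta-v)|);\ \text{type }a\big]\le\pi_a\Phi(0)+\frac{C\pi_a}{r^d}\int_{re^{-T}}^r\Phi(C/\rho)\rho^{d-1}d\rho=\frac ln\,o(T)\to0.$$

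We can thus choose the $n_l$ successively so that these quantities have small sums. Lemma 5.1 applies, and $\sup_\theta E\Phi(|s_\theta|)<\infty$ because $\Phi(x+y)\le\Phi(2x)+\Phi(2y)$.

Let $\ell^{(l)}_\theta$ be (5.3) with the terms from blocks $l,l+1,\dots$ deleted. The law of this process depends only on earlier blocks. It has nonpositive mean and an integrable Lipschitz constant, so the uniform law of large numbers applies.

By enlarging the $n_l$ successively, we can arrange that $\delta_n\le r^2$ and $nr^2\ge l$ at $n=n_l$, and that the following hold with probability tending to one:

- the sample contains a mark from block $l$ and none from later blocks;
- $5r|\sum_iY_i|\le2nr^2$;
- $\sup_\theta\sum_i\ell_\theta^{(l)}(X_i)\le nr^2$.

On this event, Lemma 5.2 and $|v|\le5r$ give $\log Z_n\ge H/2\ge20nr^2\ge n\delta_n$. On $|\theta|\le2r$, the marks of block $l$ contribute nothing, so the likelihood ratio there is at most $e^{nr^2}$. This ball contains $\{|\theta|\le\delta_n\}$ and has posterior mass at most $e^{-19nr^2}\to0$. □

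## VI. A Location Family for Normal Data

Here the density has narrow peaks on finer and finer lattices. A fixed parameter almost never places an observation on a fine peak, whereas the mixture collects the full mass of each.

*Proof of Theorem 2.4:* Fix a small $\epsilon'\in(0,1)$. We first choose masses $0\le\omega_j\le1/j$ with $\sum\omega_j\le\epsilon'$ and

$$\sum_{j>n}\omega_j\ge\Gamma_n:=\frac2n\big(\gamma_n+(d+1)\log n\big)\quad\text{for all large }n.\tag{6.1}$$

To do so, take integers $k_{l+1}\ge2k_l$ with $\Gamma_n\le\epsilon'2^{-l-1}$ for $n\ge k_l$. Put $\omega_j=\epsilon'2^{-l}/k_l$ for $k_l<j\le2k_l$, and $\omega_j=0$ otherwise.

Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to one on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. We will choose powers of two $1=a_1>b_1>a_2>b_2>\cdots$ with $b_j\le a_j/4$. Define

$$v_j=(b_j/a_j)^d,\qquad\psi_j(x)=\log\Big(1+\frac{\omega_j}{v_j}\Big)\sum_{z\in a_j\mathbb Z^d}\chi\Big(\frac{x-z}{b_j}\Big),\qquad\eta_j=\sum_{i\le j}\psi_i.$$

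On the unit torus, for $1\le q'<d$,

$$\|\psi_j\|_{W^{1,q'}}\le C\log(1+\omega_j/v_j)\,v_j^{1/q'}/b_j.$$

This tends to zero as $b_j\to0$ with $a_j$ fixed. Given $a_j$, choose $b_j$ so that the norm is at most $\epsilon'2^{-j}$ for $q'=d-1/j$. Then choose $a_{j+1}$ so that $ja_{j+1}\operatorname{Lip}(\eta_j)\le1$.

The sum $\eta=\sum_j\psi_j$ is nonnegative, even, and periodic. It belongs to $W^{1,q'}$ for all $1\le q'<d$, and $\|\eta\|_{W^{1,2}}\le\epsilon'$.

Let $A_j$ be the union of the cubes of side $b_j$ centered on $a_j\mathbb Z^d$. Define $A_j'$ in the same way with side $2b_j$. Then

$$1+\frac{\omega_j}{v_j}1_{A_j}\le e^{\psi_j}\le1+\frac{\omega_j}{v_j}1_{A_j'}.$$

Because $b_j$ is a multiple of $a_{j+1}$, a function of period $a_{j+1}$ has the same mean over any translate of $A_j$ or $A_j'$ as over the torus. Means of products over distinct levels therefore factor. In particular, the mean of $e^\eta$ is at most $\prod_j(1+2^d\omega_j)\le1+C\epsilon'$.

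The law of $X-\theta$ modulo $\mathbb Z^d$ has a density bounded uniformly in $\theta$. Hence $Ee^{\eta(X)}\le1+C\epsilon'$, and

$$f=\phi e^\eta/Ee^{\eta(X)}$$

is a density with $f\ge(1-\epsilon)\phi$ when $\epsilon'$ is small. For its location family,

$$\ell_\theta(x)=\theta^Tx-\tfrac12|\theta|^2+\eta(x-\theta)-\eta(x).$$

Translation of a $W^{1,q'}$ function is continuously differentiable in $L^{q'}$. This gives Condition B and the moment bounds. Further,

$$K(\theta)=\tfrac12|\theta|^2-(\phi*\eta)(\theta)+(\phi*\eta)(0).$$

The function $\phi*\eta$ is smooth and even, with Hessian bounded by $C\epsilon'$. Condition A follows for small $\epsilon'$.

Now fix the sample. The levels beyond $n$ satisfy

$$\exp\sum_{i=1}^n(\eta-\eta_n)(X_i-\theta)\ge\prod_{j>n}\Big(1+\frac{\omega_j}{v_j}\sum_{i=1}^n1_{A_j}(X_i-\theta)\Big).$$

As a function of $\theta$, the right side has period $a_{n+1}$. By the factorization and monotone convergence, its mean over every cube of side $a_{n+1}$ is

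$$\Pi_n=\prod_{j>n}(1+n\omega_j).$$

On such a cube, $\sum_i\eta_n(X_i-\theta)$ varies by at most $\sqrt d$.

Let $\Omega_n=[0,\rho_n]^d$, where $\rho_n\in[1/n,2/n)$ is a power of two. Since $a_{n+1}\le2^{-n}$, these cubes tile $\Omega_n$, and so

$$\int_{\Omega_n}e^{\sum_i\eta(X_i-\theta)}d\theta\ge e^{-\sqrt d}\,\Pi_n\int_{\Omega_n}e^{\sum_i\eta_n(X_i-\theta)}d\theta.$$

Restrict the mixture to $\Omega_n$ and apply Jensen's inequality to the last integral. For large $n$, this gives $\log Z_n\ge\log\Pi_n-d\log n-\zeta_n$, where

$$\zeta_n=C+\sqrt d\,\rho_n\Big|\sum_iX_i\Big|+\frac1{|\Omega_n|}\int_{\Omega_n}\sum_i|\eta_n(X_i-\theta)-\eta(X_i)|\,d\theta.$$

The Sobolev bounds give $E|\eta_n(X-\theta)-\eta(X)|\le C(|\theta|+2^{-n})$. Hence $E\zeta_n\le C$.

Since $n\omega_j\le1$ for $j>n$, we have $\log\Pi_n\ge(n/2)\sum_{j>n}\omega_j$. By (6.1),

$$\log Z_n\ge\gamma_n+\log n-\zeta_n.\tag{6.2}$$

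Markov's inequality gives the assertion in probability. The identity $D(P^n\|M_n)=nD^*-E\log Z_n$ gives (2.3). □

A gain of order $n$ is impossible for a location family whose divergence from $p$ has minimum $D^*$ over the compact closure of $\Theta$. Indeed, such a family is continuous in total variation. Given $\epsilon>0$, lower semicontinuity and compactness provide a finite partition on which every distribution close enough to $P$ has divergence at least $D^*-\epsilon$ from every $P_\theta$. The empirical distribution is that close with $P^n$-probability tending to one. By the method of types, this event has $M_n$-probability at most $\exp\{-n(D^*-\epsilon)+O(\log n)\}$. Data processing then gives $\liminf D(P^n\|M_n)/n\ge D^*$.
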